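# Doubly Robust Causal Fairness under Informative Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal fairness analysis splits a disparity in survival into direct, indirect, and spurious parts. Plečko (2026) gives a doubly robust estimator of these parts when censoring is non-informative. When event and censoring times are linked by an Archimedean copula given covariates, that work uses model-based estimation only. We determine what is possible in this setting. First, we obtain the efficient influence function for every smooth Archimedean copula. Second, we show that the Clayton copula admits an *exactly* doubly robust estimator at every strength of dependence. The construction replaces the survival and censoring curves by two other nuisance functions. Its bias is bounded by a product of their errors, and this order is optimal. Third, we prove a converse: for every other smooth strict Archimedean copula, no smooth choice of nuisance functions admits a doubly robust estimator.

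## 1 Introduction

A difference between the survival curves of two demographic groups can arise through several causal mechanisms. Plečko [1] expresses the contribution of each mechanism through nested potential outcomes. The estimation theorem of that work [1, Thm. 2] supplies their influence function, and with it an estimator that tolerates a wrong model for either the event time or the censoring time. The theorem requires the two times to be independent given covariates. This often fails, as in the following setting taken from [1].

**Example 1 (Readmission after ICU).** Let $X$ be race, $Z$ demographics, $W$ clinical variables, and $T$ the time to readmission to an intensive care unit. Death, at time $C$, ends follow-up. Unmeasured frailty hastens both events, so $T$ and $C$ are dependent given $(X,Z,W)$. The analyst postulates a copula for this dependence and varies its strength.

The conditional copula model is called Route I in [1]. There the survival curve is a non-linear function of the observed law, and [1] does not attempt doubly robust estimation. The alternative, Route II, imposes the copula after averaging over covariates, which is a different assumption. We work in Route I and make the following contributions:

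1. We extend the influence function of [1, Thm. 2] from independence to all smooth Archimedean copulas (Thm. 1).
2. We construct an exactly doubly robust and efficient estimator for the whole Clayton family (Thm. 2, Cor. 1). The influence function of [1] is the case $\theta=0$.
3. We prove that, among smooth strict Archimedean copulas, double robustness is possible only for the Clayton family. This covers all estimators and all smooth, variation independent nuisance pairs (Thm. 3).
4. We show that the product form of our bias bound cannot be improved (Prop. 3).

### 1.1 Related Work

Identification under an assumed copula is due to Zheng and Klein [2]. Rivest and Wells [3] found the closed form and large-sample expansion for Archimedean copulas, and Braekers and Veraverbeke [4] added a covariate by smoothing. Our Thm. 1 combines this linearization with the mediation influence function of Tchetgen Tchetgen and Shpitser [5]. The main new results are Thms. 2 and 3.

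Recent work treats conditional copulas for semi-competing risks [6], identification of the generator [7], max-stable copulas [8], bounds on treatment effects [9], and mediation with competing events [10]. We know of no earlier exactly doubly robust estimator under a dependent Archimedean copula for event and censoring times.

Augmented weighting for censored data goes back to Robins and Rotnitzky [11]. Its extensions to non-ignorable censoring [12, 13] fix a selection function in the censoring hazard. Under a copula, that function depends on the unknown margins. Chen [14] showed for odds ratio models that a change of nuisance functions can create double robustness. Ying [15] relates double robustness under a given parametrization to convexity of its level sets, a viewpoint that informs our converse. The Clayton copula [16] is also known to be distinguished by invariance under truncation [17]. Our lower bounds use the mixing idea of Robins and Ritov [18] and the structure-agnostic formulation of [19, 20].

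### 1.2 Preliminaries

We use the Standard Fairness Model with informative censoring from [1]. It has a binary attribute $X$, confounders $Z$, mediators $W$, and latent times $T,C$ with absolutely continuous conditional margins. We observe $(X,Z,W)$ and follow $M=\min\{T,C\}$ and $\delta=\mathbb 1(T\le C)$ up to a fixed horizon $t$. Put $Y(u)=\mathbb 1(M\ge u)$ and $N_j(u)=\mathbb 1(M\le u,\delta=j)$.

Fix attribute values $x_y,x_w,x_z$. The following functions are conditional on $(X=x_y,Z,W)$, which we suppress:
$$
S(u)=P(T>u),\quad G(u)=P(C>u),\quad H(u)=P(M>u),\quad F_j(u)=P(M\le u,\delta=j).
$$
Let $p=(F_0',F_1')$ and $\Phi=S(t)$. By [1, Thm. 1 and Prop. 1], the nested potential outcome is
$$
\psi=\mathbb E[\Phi_{x_y,W_{x_w}}\mid x_z]=\mathbb E[\nu(Z)\mid x_z],\qquad \nu(Z)=\mathbb E[\Phi\mid x_w,Z].
$$
The direct, indirect, and spurious effects are differences of such quantities, so it suffices to estimate $\psi$. The symbol $\lesssim$ hides constants that depend only on $t$, the copula, and the stated bounds.

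## 2 Causally Fair Survival – Conditional Copula Model

We assume that, given $(X,Z,W)$, the survival copula of $(T,C)$ is Archimedean with a known generator $\varphi$. Thus
$$
\varphi\big(P(T>u,C>v)\big)=\varphi(S(u))+\varphi(G(v))
$$
wherever the probability on the left is positive. The generator is *strict* if $\varphi(0+)=\infty$.

**Assumption 1 (Smoothness).** The generator is continuous on $(0,1]$ with $\varphi(1)=0$. On $(0,1)$ it is $C^4$, with $\varphi'<0<\varphi''$. The ratio $r=\varphi'/\varphi''$ extends to a $C^2$ function on $(0,1]$, and $r(1),r'(1)$ are not both zero.

The usual families satisfy this assumption:

| Family | $r(s)$ |
|---|---|
| Clayton, $\theta>-1$ | $-s/(1+\theta)$ |
| Frank, $\theta\neq0$ | $-(1-e^{-\theta s})/\theta$ |
| Ali–Mikhail–Haq, $-1<\theta<1$ | $-s(1-\theta+\theta s)/(1-\theta+2\theta s)$ |
| Gumbel, $\theta>1$ | $s\log s/(\theta-1-\log s)$ |
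| Joe, $\theta>1$ | $-(1-s)\{1-(1-s)^\theta\}/\{\theta-1+(1-s)^\theta\}$ |

**Assumption 2 (Positivity).** For some $c>0$, almost surely, $c\le F_j'\le1/c$ on $[0,t]$, $H(t)\ge c$, and $P(x\mid Z,W)\ge c$ for both values of $x$.

Let $\mathcal P_c$ be the convex set of outcome laws obeying the first two bounds.

**Step 1: Recovering $\Phi$.** Differentiating the copula gives $dF_1=-\varphi'(S)\,dS/\varphi'(H)$, and similarly for $F_0$. This yields the formula of Rivest and Wells [3]:
$$
\varphi(S(u))=-\int_0^u\varphi'(H)\,dF_1,\qquad \varphi(G(u))=-\int_0^u\varphi'(H)\,dF_0. \tag{1}
$$
Conversely, for any law in $\mathcal P_c$, the margins defined by (1) satisfy $\varphi(S)+\varphi(G)=\varphi(H)$ and reproduce $F_0,F_1$. The copula therefore places no restriction on the observed data.

**Step 2: Debiasing.** Define the weights
$$
\omega=\frac{P(x_z\mid Z)}{P(x_w\mid Z)},\qquad \lambda=\frac{P(x_w\mid Z,W)}{P(x_y\mid Z,W)},
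$$
and the functions
$$
D=-\frac1{\varphi'(\Phi)}\left[\int_0^t\varphi'(H)\,dN_1+\varphi(\Phi)+\int_0^t\varphi''(H)\,(Y-H)\,dF_1\right], \tag{2}
$$
$$
\Gamma=\mathbb 1(X=x_y)\,\omega\lambda D+\mathbb 1(X=x_w)\,\omega\,(\Phi-\nu)+\mathbb 1(X=x_z)\,\nu. \tag{3}
$$
Hats denote fixed, bounded working versions of these quantities. Censoring enters the bias through the conditional remainder
$$
R=\hat\Phi+\mathbb E[\hat D\mid x_y,Z,W]-\Phi .
$$
Proofs of all results are given in the appendices.

**Proposition 1 (Bias Expansion).** *Let $\mathbb E^*$ integrate against $P(dz\mid x_z)P(dw\mid x_w,z)$. Then*
$$
\frac{\mathbb E\hat\Gamma}{P(x_z)}-\psi=\mathbb E^*\left[\frac{\hat\omega}{\omega}\left\{\frac{\hat\lambda}{\lambda}R+\Big(\frac{\hat\lambda}{\lambda}-1\Big)(\Phi-\hat\Phi)\right\}+\Big(\frac{\hat\omega}{\omega}-1\Big)(\nu-\hat\nu)\right]. \tag{4}
$$

**Theorem 1 (Influence Function under Informative Censoring).** *Under Assumptions 1 and 2, the efficient influence function of $\psi$ is*
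$$
\mathrm{IF}(\psi)=\frac{\Gamma-\mathbb 1(X=x_z)\,\psi}{P(x_z)}.
$$
*If $\hat\Phi,\hat D$ are computed by (1)–(2) from a working law in $\mathcal P_c$ with densities $\hat p$, then $|R|\lesssim\|\hat p-p\|^2_{L^2[0,t]}$.*

This bound requires the whole outcome law to be estimated well. We next ask when half of it is enough.

### 2.1 Double Robustness under the Clayton Copula

Let $\varphi(s)=(s^{-\theta}-1)/\theta$ with $\theta>-1$, read as $-\log s$ at $\theta=0$. Kendall's $\tau$ equals $\theta/(\theta+2)$, so the family covers every $\tau\in(-1,1)$. In place of $S$ and $G$, we use
$$
Q(u)=P(T>t\mid M>u),\qquad K(u)=P(C>u\mid T>u),\qquad 0\le u\le t. \tag{5}
$$
The function $Q$ is the prognosis of a person still under observation, and $Q(0)=\Phi$. The function $K$ is the fraction of event-free persons who are still under observation. Each can be fitted without a model for the other.

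**Proposition 2 (Separate Estimating Equations).** *Under Assumption 2, $Q$ and $K$ are the unique positive Lipschitz solutions of*
$$
d(HQ)+Q^{1+\theta}dF_0=0,\qquad Q(t)=1, \tag{6}
$$
$$
H\,dK-K\,dH-K^{1-\theta}dF_1=0,\qquad K(0)=1. \tag{7}
$$
*The left sides are the conditional means of the observable increments*
$$
Y\,dQ+(Q^{1+\theta}-Q)\,dN_0-Q\,dN_1\qquad\text{and}\qquad Y\,dK+K\,dN_0+(K-K^{1-\theta})\,dN_1 .
$$

A *working pair* consists of any Lipschitz functions $\hat Q,\hat K:[0,t]\to(0,1]$ with $\hat Q(t)=\hat K(0)=1$. They need not be compatible with a common distribution. Set $\hat\Phi=\hat Q(0)$ and
$$
\hat D=\int_0^t\hat w\left[Y\,d\hat Q+(\hat Q^{1+\theta}-\hat Q)\,dN_0-\hat Q\,dN_1\right],\qquad \hat w=\big\{1-\hat Q^\theta(1-\hat K^\theta)\big\}^{-1-1/\theta}, \tag{8}
$$
with $\hat w=1/\hat K$ when $\theta=0$.

**Theorem 2 (Exact Double Robustness).** *Assume the Clayton model and Assumption 2.*

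*(a) At $(\hat Q,\hat K)=(Q,K)$, expression (8) equals the efficient term (2).*

*(b) For $\theta\ne0$ and any working pair, put*
$$
\alpha=\frac{\hat Q^{-\theta}-Q^{-\theta}}{\hat Q^{-\theta}+\hat K^\theta-1},\qquad \beta=\frac{\hat K^{\theta}-K^{\theta}}{\hat Q^{-\theta}+\hat K^\theta-1}.
$$
*Then*
$$
R=\Phi\,\frac{1+\theta}{\theta}\int_0^t\left[(1-\alpha)^{1/\theta}-(1-\alpha-\beta)^{1/\theta}\right]d\alpha . \tag{9}
$$
*For $\theta=0$, $R=\Phi\int_0^t(K/\hat K-1)\,d(\hat Q/Q)$. In particular, $R=0$ whenever $\hat Q=Q$ or $\hat K=K$.*

*(c) If $\hat Q,\hat K\ge c'$ and their Lipschitz constants are at most $1/c'$, then, with norms in $L^2[0,t]$,*
$$
|R|\lesssim\min\left\{\|\hat Q'-Q'\|\,\|\hat K-K\|,\ \|\hat Q-Q\|\,\|\hat K'-K'\|\right\}. \tag{10}
$$

At $\theta=0$ we have $Q(u)=S(t)/S(u)$ and $K=G$. An integration by parts then turns (8) into the censoring term of [1, Thm. 2].

**Doubly-Robust Estimation.** We use cross-fitting [21] with a fixed number of equally sized folds. Let $\hat\Gamma_i$ be (3) evaluated at observation $i$, with nuisance functions fitted on the other folds. Define
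$$
\hat\psi=\frac{\sum_{i=1}^n\hat\Gamma_i}{\sum_{i=1}^n\mathbb 1(X_i=x_z)}.
$$
Assume that $\hat\omega,\hat\lambda,\hat\nu$ are uniformly bounded, and that the outcome fits obey the bounds of Thm. 1 or Thm. 2(c) uniformly. In the next result, $L^2$ norms also integrate over $(Z,W)$, and errors are maximized over folds.

**Corollary 1 (Multiple Robustness and Efficiency).** *Let $\varepsilon_n=\|\hat p-p\|^2$ for the estimator based on (2). For the Clayton estimator based on (8), let $\varepsilon_n$ be the right side of (10). Put*
$$
\Delta_n=\varepsilon_n+\|\hat\lambda-\lambda\|\,\|\hat\Phi-\Phi\|+\|\hat\omega-\omega\|\,\|\hat\nu-\nu\| .
$$
*Then $\hat\psi-\psi=O_P(n^{-1/2}+\Delta_n)$. In particular, the Clayton estimator is consistent if any one of the sets*
$$
\{Q,\nu\},\qquad\{Q,\omega\},\qquad\{K,\lambda,\nu\},\qquad\{K,\lambda,\omega\}
$$
*is consistently estimated in $L^2$. For either estimator, if $\Delta_n=o_P(n^{-1/2})$ and $\|\hat\Gamma-\Gamma\|_{L^2(P)}=o_P(1)$, then $\hat\psi$ is asymptotically linear with influence function $\mathrm{IF}(\psi)$, and hence efficient.*

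Taking differences gives the same guarantees for the three causal effects. Since (9) holds at each covariate value, exact double robustness also allows $\theta$ to be a known function of $(X,Z,W)$.

**Administrative Censoring.** In Example 1, follow-up may also end at a time $A$ that is conditionally independent of $(T,C)$. Suppose $G_A(u)=P(A\ge u)$ is bounded away from zero on $[0,t]$. Use the observed risk and counting processes in (8), and replace $\hat w$ by $\hat w/\hat G_A$. The conditional mean of $\hat D$ becomes
$$
\int_0^t\frac{G_A}{\hat G_A}\,\hat w\,\big\{d(H\hat Q)+\hat Q^{1+\theta}dF_0\big\}.
$$
By (6) and Thm. 2(b), $R=0$ if $\hat Q=Q$ or if $(\hat K,\hat G_A)=(K,G_A)$.

### 2.2 Double Robustness under Other Copulas

Theorem 2 depends on finding the right nuisance functions. To exclude another copula, we must therefore consider all such choices at once.

Let $E$ be the Banach space of pairs $(f,h)$ of $C^1$ functions on $[0,t]$ that vanish at $0$. Let $\mathcal P$ be the set of outcome laws $\pi=(F_1,H)$ with continuous positive densities $F_0',F_1'$ and with $H(t)>0$. It is an open convex subset of a translate of $E$. Equation (1) defines $\Phi(\pi)$.

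We prove impossibility already in a simple *benchmark model*. Here $W$ is empty, $Z$ is uniform on $[0,1]$, and $X$ is an independent fair coin. The outcome law given $(X,Z=z)$ is $\pi_z\in\mathcal P$, a step function of $z$. Thus $\psi=\int_0^1\Phi(\pi_z)\,dz$.

**Definition 1 (Doubly Robust Pair).** A *nuisance pair* is a $C^1$ map $(a,b)$ from $\mathcal P$ to a product of two Banach spaces, such that its derivative is everywhere surjective and $\Phi$ is a function of $a$. The pair is *doubly robust* if, for every working law $\pi\in\mathcal P$, there are estimators $\hat\psi_n$ with $\mathbb E|\hat\psi_n-\psi|\to0$ uniformly over the benchmark laws satisfying
$$
a(\pi_z)=a(\pi)\ \text{ for all }z,\qquad\text{or}\qquad b(\pi_z)=b(\pi)\ \text{ for all }z .
$$

Surjectivity says that the two nuisance functions can be varied independently near each law. They may depend on the horizon, and the estimators may depend on $\pi$ in any way.

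**Theorem 3 (Characterization of Double Robustness).** *Let $\varphi$ be a strict generator satisfying Assumption 1.*

*(a) A doubly robust nuisance pair exists if and only if the copula is Clayton with $\theta\ge0$.*

*(b) If a doubly robust pair has $a$ equal to the survival curve $S$ on $[0,t]$, or to a one-to-one transformation of it, then $\theta=0$.*

Part (a) excludes all dependent Frank, Gumbel, Joe, and Ali–Mikhail–Haq copulas in the table. Part (b) shows that the pair $(S,G)$ must be abandoned even for the Clayton copula. The same tools show that a product of errors is unavoidable.

**Proposition 3 (Optimality of the Product Bound).** *Fix a Clayton copula and $\pi\in\mathcal P$. There is $c_*>0$ such that, for all sufficiently small $\epsilon_Q,\epsilon_K>0$, every $n$, and every estimator,*
$$
\sup\mathbb E|\hat\psi_n-\psi|\ge c_*\,\epsilon_Q\,\epsilon_K .
$$
*The supremum is over benchmark laws with $\|Q(\pi_z)-Q(\pi)\|_{C^1}\le\epsilon_Q$ and $\|K(\pi_z)-K(\pi)\|_{C^1}\le\epsilon_K$ for all $z$.*

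## 3 Case Study – A Closed-Form Example

Consider one covariate stratum in Example 1. Suppose readmission and death have equal cause-specific hazards, so that $F_0=F_1=(1-H)/2$. Take $\theta=1$ and a horizon with $H(t)=1/4$. Equations (1) and (5) give
$$
S=\frac{2H}{1+H},\qquad K=\frac{1+H}{2},\qquad Q=\frac{2}{1+4H},\qquad\Phi=\frac25 .
$$
An analysis that assumes non-informative censoring targets $H(t)^{1/2}=1/2$ instead.

The working function $\hat Q\equiv1$ asserts that nobody is readmitted, and $\hat K\equiv1$ asserts that nobody is censored. Direct integration of (8) gives:

| $\hat Q$ | $\hat K$ | $\hat\Phi+\mathbb E\hat D$ |
|---|---|---|
| $1$ | $K$ | $1-\int_{1/4}^1 2(1+s)^{-2}ds=2/5$ |
| $Q$ | $1$ | $1/4+\int_{1/4}^1 2(1+4s)^{-2}ds=2/5$ |
| $1$ | $1$ | $1-F_1(t)=5/8$ |

Either correct function removes the bias entirely. When both are wrong, (9) gives $R=\frac45\int_{1/4}^1(1-s)\,ds=9/40$, which agrees with $5/8-2/5$.

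**Limitations & Future Work.** The copula and the no-confounding conditions remain untestable assumptions. Theorem 3 gives a statistical reason to prefer the Clayton family in a sensitivity analysis, but no evidence that it is the true family. Our results concern continuous event times, and do not replace the bounds of [1, Thm. 3] when only a coarse grid is available. We have not classified non-strict or non-Archimedean copulas, and we report no empirical evaluation.

## References

[1] D. Plečko. Causal fairness for survival analysis. arXiv:2605.11362, 2026.

[2] M. Zheng and J. P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 1995.

[3] L.-P. Rivest and M. T. Wells. A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *J. Multivariate Anal.*, 2001.

[4] R. Braekers and N. Veraverbeke. A copula-graphic estimator for the conditional survival function under dependent censoring. *Canad. J. Statist.*, 2005.

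[5] E. J. Tchetgen Tchetgen and I. Shpitser. Semiparametric theory for causal mediation analysis. *Ann. Statist.*, 2012.

[6] S. Sobhan and E. F. Acar. Conditional copula graphic estimator for semi-competing risks data. arXiv:2607.09894, 2026.

[7] L. Tedesco. Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374, 2026.

[8] D. Gueye, S. Helali, and M. Wade. Max-stable survival copulas under dependent censoring. arXiv:2608.28867, 2026.

[9] Y. Wang, D. Frauen, J. Schweisthal, M. Schröder, and S. Feuerriegel. Assessing the robustness of heterogeneous treatment effects in survival analysis under informative censoring. arXiv:2510.13397, 2025.

[10] Y. Deng, P. Gilbert, Y. Fong, and B. Zhang. Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327, 2026.

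[11] J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology*, 1992.

[12] D. O. Scharfstein and J. M. Robins. Estimation of the failure time distribution in the presence of informative censoring. *Biometrika*, 2002.

[13] A. Rotnitzky, A. Farall, A. Bergesio, and D. Scharfstein. Analysis of failure time data under competing censoring mechanisms. *J. R. Stat. Soc. B*, 2007.

[14] H. Y. Chen. A semiparametric odds ratio model for measuring association. *Biometrics*, 2007.

[15] A. Ying. A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960, 2024.

[16] D. G. Clayton. A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. *Biometrika*, 1978.

[17] D. Oakes. On the preservation of copula structure under truncation. *Canad. J. Statist.*, 2005.

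[18] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

[19] S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

[20] J. Jin and V. Syrgkanis. Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341, 2025.

[21] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.

[22] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*, 2nd ed. Springer, 2014.

# Technical Appendices

## A Influence Function

**Proof of Proposition 1.** By Bayes' rule, for every bounded $g(Z,W)$,
$$
\mathbb E[\mathbb 1(X=x_y)\,\omega\lambda g]=\mathbb E[\mathbb 1(X=x_w)\,\omega g]=P(x_z)\,\mathbb E^*g .
$$
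Therefore
$$
\frac{\mathbb E\hat\Gamma}{P(x_z)}=\mathbb E^*\left[\frac{\hat\omega\hat\lambda}{\omega\lambda}(R+\Phi-\hat\Phi)+\frac{\hat\omega}{\omega}(\hat\Phi-\hat\nu)+\hat\nu\right].
$$
Write $\hat\Phi-\hat\nu=(\hat\Phi-\Phi)+(\Phi-\hat\nu)$. The identities $\mathbb E^*[\Phi\mid Z]=\nu$ and $\mathbb E^*\nu=\psi$ then give (4). ∎

**Proof of Theorem 1.** We first bound the remainder. On $[c,1)$, the function $\varphi'$ is bounded, and Assumption 1 gives $|r(s)|\gtrsim1-s$. Since $\varphi''=\varphi'/r$ and $\varphi'''=\varphi'(1-r')/r^2$,
$$
|\varphi''(s)|\lesssim(1-s)^{-1},\qquad|\varphi'''(s)|\lesssim(1-s)^{-2}.
$$
Put $f=F_1-\hat F_1$ and $h=H-\hat H$. For $0\le\epsilon\le1$ define
$$
I(\epsilon)=-\int_0^t\varphi'(\hat H+\epsilon h)\,d(\hat F_1+\epsilon f),\qquad\Phi_\epsilon=\varphi^{-1}(I(\epsilon)).
$$
This segment stays in $\mathcal P_c$. Hence $1-(\hat H+\epsilon h)(u)\ge2cu$, while $|h(u)|\lesssim u$. We may therefore differentiate twice under the integral. Hardy's inequality $\int h^2/u^2\le4\int h'^2$ gives
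$$
|I'|\lesssim\int_0^t\Big(|f'|+\frac{|h|}u\Big)du\lesssim\|\hat p-p\|,\qquad
|I''|\lesssim\int_0^t\Big(\frac{|f'h|}{u}+\frac{h^2}{u^2}\Big)du\lesssim\|\hat p-p\|^2 .
$$
Every law satisfies $H(t)\le S(t)\le1-F_1(t)$, so $\Phi_\epsilon\in[c,1-ct]$. On this interval $\varphi'$ is bounded away from zero. Thus $|\partial_\epsilon^2\Phi_\epsilon|\lesssim\|\hat p-p\|^2$. Taking conditional expectations in (2) yields
$$
\mathbb E[\hat D\mid x_y,Z,W]=I'(0)/\varphi'(\hat\Phi)=\partial_\epsilon\Phi_\epsilon\big|_{\epsilon=0}.
$$
Taylor's theorem proves the bound on $R$.

Next, $D$ is bounded, because $\int_0^t\varphi''(H)\,dF_1\le-\int_0^t\varphi''(H)\,dH\le|\varphi'(c)|$. By (4), $\mathrm{IF}(\psi)$ has mean zero.

Let $dP_\epsilon=(1+\epsilon\ell)\,dP$, with $\ell$ bounded and of mean zero. The functions $p,\Phi,\nu,\lambda,\omega$ change by $O(\epsilon)$ uniformly. Apply (4) with true law $P_\epsilon$ and with working functions taken from $P$. Its right side is $O(\epsilon^2)$, so
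$$
\psi(P_\epsilon)-\psi=\frac{\mathbb E_\epsilon[\Gamma-\mathbb 1(X=x_z)\psi]}{P_\epsilon(x_z)}+O(\epsilon^2)=\epsilon\,\mathbb E[\mathrm{IF}(\psi)\,\ell]+O(\epsilon^2).
$$
These scores are dense among mean-zero functions in $L^2(P)$. Hence $\mathrm{IF}(\psi)$ is the unique influence function, and it is efficient. ∎

## B Doubly Robust Estimation

In this appendix $\varphi'(s)=-s^{-1-\theta}$. In the first two proofs, expectations are conditional on $(x_y,Z,W)$.

**Proof of Proposition 2.** We have $H(u)Q(u)=P(T>t,C>u)$, so $\varphi(HQ)=\varphi(\Phi)+\varphi(G)$. Differentiating and using (1) gives $(HQ)^{-1-\theta}d(HQ)=-H^{-1-\theta}dF_0$. This is (6).

Next, $K=H/S$, and (1) gives $dF_1=-K^{1+\theta}dS$. Hence $H\,dK-K\,dH=-K^2dS=K^{1-\theta}dF_1$, which is (7).

Both $Q$ and $K$ take values in $[c,1]$, so the equations bound their derivatives. After division by $H$, each is a differential equation with bounded coefficients that is locally Lipschitz in the positive unknown. Uniqueness follows from Grönwall's inequality. The last claim follows from $\mathbb EY=H$, $\mathbb E\,dN_j=dF_j$, and $dH=-dF_0-dF_1$. ∎

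**Proof of Theorem 2.** For $\theta\neq0$, write $q=Q^{-\theta}$, $k=K^\theta$, and $J=q+k-1$, and likewise with hats. If $\theta>0$, then $q,\hat q\ge1$. If $\theta<0$, then $k,\hat k\ge1$. Thus
$$
J,\qquad\hat J,\qquad q+\hat k-1=(1-\alpha)\hat J,\qquad \hat q+k-1=(1-\beta)\hat J
$$
are all positive. Also $1-\alpha-\beta=J/\hat J$, so every power below is well defined.

The copula gives $(HQ)^{-\theta}=\Phi^{-\theta}+H^{-\theta}-S^{-\theta}$. Multiplying by $H^\theta$ gives the first identity below, and the second restates (8):
$$
H=\Phi\,J^{1/\theta},\qquad\hat w=\hat Q^{-1-\theta}\hat J^{-1-1/\theta}. \tag{11}
$$

*Part (a).* At the truth, (11) gives $w=\{\Phi/(HQ)\}^{1+\theta}$. This also holds for $\theta=0$. Since $Q(t)=1$, expression (8) equals
$$
-N_1(t)\{\Phi/H(M)\}^{1+\theta}+\Psi(M\wedge t),
$$
where
$$
\Psi(u)=\int_0^uw\,dQ+\Big(\frac{\Phi}{H(u)}\Big)^{1+\theta}\big(1-Q(u)^{-\theta}\big).
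$$
By differentiation and (6),
$$
d\Psi=(1+\theta)\Phi^{1+\theta}H^{-2-\theta}\big\{Q^{-1-\theta}d(HQ)-dH\big\}=-\frac{\varphi''(H)}{\varphi'(\Phi)}\,dF_1 .
$$
So (8) and (2) differ by a constant. Both have mean zero, by (6) and (1) respectively. They are therefore equal.

*Part (b).* Taking expectations in (8) gives
$$
\mathbb E\hat D=\int_0^t\hat w\,\big\{d(H\hat Q)+\hat Q^{1+\theta}dF_0\big\}. \tag{12}
$$
For $\theta=0$, equation (6) and $HQ=\Phi K$ turn this into $\Phi\int_0^t(K/\hat K)\,d(\hat Q/Q)$. Moreover $\hat\Phi-\Phi=-\Phi\int_0^td(\hat Q/Q)$, which gives the stated formula.

Now let $\theta\ne0$. Dividing (6) by $Q^{1+\theta}$ gives $q\,dH-\theta^{-1}H\,dq+dF_0=0$. Use this to eliminate $dF_0$ from (12):
$$
\mathbb E\hat D=\int_0^t\hat J^{-1-1/\theta}\left\{(\hat q-q)\,dH-\theta^{-1}H\,d(\hat q-q)\right\}.
$$
Put $y=(1-\alpha-\beta)^{1/\theta}$. Then $H=\Phi\,y\,\hat J^{1/\theta}$ and $\hat q-q=\alpha\hat J$. After substitution, the two terms containing $d\hat J$ cancel. Integrating by parts and using $\alpha(t)=0$,
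$$
\frac{\mathbb E\hat D}{\Phi}=\int_0^t\big(\alpha\,dy-\theta^{-1}y\,d\alpha\big)=-\alpha(0)y(0)-\frac{1+\theta}\theta\int_0^ty\,d\alpha .
$$
Since $k(0)=\hat k(0)=1$, we have $y(0)=(1-\alpha(0))^{1/\theta}=\hat\Phi/\Phi$. Hence
$$
\frac R\Phi=(1-\alpha(0))^{1+1/\theta}-1-\frac{1+\theta}\theta\int_0^ty\,d\alpha .
$$
The first two terms together equal $\frac{1+\theta}{\theta}\int_0^t(1-\alpha)^{1/\theta}d\alpha$. This proves (9).

*Part (c).* For $\theta\neq0$, define
$$
\Omega(\alpha,\beta)=(1-\alpha-\beta)^{1+1/\theta}-(1-\alpha)^{1+1/\theta}-(1-\beta)^{1+1/\theta}+1 .
$$
Along the path $u\mapsto(\alpha(u),\beta(u))$, this vanishes at both ends, because $\beta(0)=\alpha(t)=0$. So (9) can be written in two ways:
$$
R=\Phi\int_0^t\partial_\alpha\Omega\,d\alpha=-\Phi\int_0^t\partial_\beta\Omega\,d\beta .
$$
All bases of powers lie in a fixed compact subset of $(0,\infty)$. Therefore
$$
|\partial_\alpha\Omega|\lesssim|\beta|\lesssim|\hat K-K|,\qquad|\alpha'|\lesssim|\hat Q'-Q'|+|\hat Q-Q| .
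$$
Also $\|\hat Q-Q\|\le t\|\hat Q'-Q'\|$, since the functions agree at $t$. Cauchy–Schwarz gives the first bound in (10). The second representation gives the other bound in the same way. For $\theta=0$, use the formula in (b) and its integrated form $R=-\Phi\int_0^t(\hat Q/Q-1)\,d(K/\hat K)$. ∎

**Proof of Corollary 1.** Condition on the training data for one fold. The law defining $\mathbb E^*$ has a bounded density with respect to the law of $(Z,W)$. By (4), Thms. 1 and 2, and Cauchy–Schwarz, the variable $\hat\Gamma-\mathbb 1(X=x_z)\psi$ has mean $O(\Delta_n)$.

This variable is bounded, so its centered fold average is $O_P(n^{-1/2})$. If $\|\hat\Gamma-\Gamma\|_{L^2(P)}=o_P(1)$, Chebyshev's inequality shows that replacing $\hat\Gamma$ by $\Gamma$ changes the centered average by $o_P(n^{-1/2})$. Sum over folds and divide by $n^{-1}\sum_i\mathbb 1(X_i=x_z)$, which tends to $P(x_z)$. This proves the rate and asymptotic linearity.

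For the four consistency claims, note that the derivative errors in (10) are bounded. Also, $L^2$ consistency of the uniformly Lipschitz $\hat Q$ implies that of $\hat\Phi=\hat Q(0)$. Each of the four sets therefore gives $\Delta_n=o_P(1)$. ∎

## C Characterization of Double Robustness

We write $\nabla^j\Phi_\pi$ for Fréchet derivatives on $\mathcal P$. We use the following standard result.

**Lyusternik–Graves theorem** [22, Ch. 5]. *Let $\Theta$ be a $C^1$ map from an open subset of a Banach space to a Banach space, with surjective derivative at $v_0$. There is a constant $c_1$ such that, for all $v$ near $v_0$ and $y$ near $\Theta(v_0)$, some $\tilde v$ satisfies $\Theta(\tilde v)=y$ and $\|\tilde v-v\|\le c_1\|y-\Theta(v)\|$.*

In particular, every $e\in\ker\nabla\Theta_{v_0}$ is the velocity of a path $v_0+\epsilon e+o(\epsilon)$ on which $\Theta$ is constant.

### C.1 Two Lemmas

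**Lemma 1 (Mixing).** *Let $\mu_1,\mu_2$ be finitely supported distributions on $\mathcal P$ with the same mean $\bar\pi$. Consider the benchmark laws for which all $\pi_z$ lie in the support of $\mu_1$, or all lie in the support of $\mu_2$. For every $n$ and every estimator, the supremum of $\mathbb E|\hat\psi_n-\psi|$ over these laws is at least*
$$
\tfrac12\left|\int\Phi\,d\mu_1-\int\Phi\,d\mu_2\right|.
$$

*Proof.* We may assume $\hat\psi_n\in[0,1]$. Split $[0,1]$ into $m$ equal cells, and give each cell an independent draw from $\mu_j$. Under this prior, the mean of $|\psi-\int\Phi\,d\mu_j|$ is at most $m^{-1/2}$.

With probability at least $1-n^2/m$, the observations fall in distinct cells. Their outcomes are then independent draws from $\bar\pi$. Letting $m\to\infty$, the supremum is at least $\bar{\mathbb E}|\hat\psi_n-\int\Phi\,d\mu_j|$, where $\bar{\mathbb E}$ refers to $\pi_z\equiv\bar\pi$. Average over $j=1,2$ and apply the triangle inequality. ∎

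**Lemma 2 (Derivatives).** *The functional $\Phi$ is $C^2$ on $\mathcal P$, and it is $C^3$ if $r(1)\ne0$. For $e_i=(f_i,h_i)\in E$, put $\sigma_i=\nabla\Phi_\pi e_i$ and $B=-\varphi'(\Phi)\nabla^2\Phi_\pi$. Then*
$$
\varphi'(\Phi)\sigma_i+\int_0^t\big\{\varphi'(H)f_i'+\varphi''(H)F_1'h_i\big\}\,du=0, \tag{13}
$$
$$
B(e_1,e_2)=\varphi''(\Phi)\sigma_1\sigma_2+\int_0^t\big\{\varphi''(H)(h_1f_2'+h_2f_1')+\varphi'''(H)F_1'h_1h_2\big\}\,du . \tag{14}
$$

*Proof.* The formulas come from differentiating
$$
\varphi(\Phi)+\int_0^t\varphi'(H)\,dF_1=0. \tag{15}
$$
If $r(1)\ne0$, the identity $(\log|\varphi'|)'=1/r$ shows that $\varphi\in C^4(0,1]$, with $\varphi'(1)<0<\varphi''(1)$. Three differentiations are then justified.

If $r(1)=0$, then
$$
\frac{r(H(u))}{u}=\int_0^1r'(H(vu))H'(vu)\,dv
$$
is continuous and nowhere zero on $[0,t]$. It depends continuously on $\pi$ in the supremum norm. Also $|h_i(u)/u|\le\|h_i'\|_\infty$, and $\varphi'$ extends continuously to $1$. Substituting $\varphi''=\varphi'/r$ and $\varphi'''=\varphi'(1-r')/r^2$ shows that the integrands in (13)–(14) are bounded and define forms that are norm-continuous in $\pi$. This justifies two differentiations. ∎

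We will use the following *test laws*. For $0<s_0<s_1<1$, let
$$
H(u)=1-(1-s_0)u/t,\qquad F_1=\kappa(1-H),\qquad\kappa=\varphi(s_1)/\varphi(s_0)\in(0,1). \tag{16}
$$
This law belongs to $\mathcal P$. It has $H(t)=s_0$ and, by (1), $\Phi=s_1$.

### C.2 Proof of Theorem 3

**Sufficiency.** For a Clayton copula, take $a=Q-1$ and $b=K-1$. They lie in the spaces of $C^1$ functions vanishing at $t$ and at $0$, respectively. By (1) and (5) this map is $C^1$, and $\Phi=Q(0)$.

For $(\tilde Q,\tilde K)$ near $(Q,K)$ with the same boundary conditions, define
$$
\tilde H=\tilde Q(0)\big(\tilde Q^{-\theta}+\tilde K^\theta-1\big)^{1/\theta},\qquad\tilde S=\tilde H/\tilde K,\qquad d\tilde F_1=-\tilde K^{1+\theta}d\tilde S .
$$
For $\theta=0$, take $\tilde H=\tilde Q(0)\tilde K/\tilde Q$. Since $\mathcal P$ is open, $(\tilde F_1,\tilde H)\in\mathcal P$. By (1), its survival curve is $\tilde S$, and $\tilde S(t)=\tilde Q(0)$. By (11), or directly when $\theta=0$, its nuisance functions are $(\tilde Q,\tilde K)$. We have constructed a $C^1$ local right inverse, so the derivative is surjective.

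Now fix a working law, use its $Q,K$ in (8), and set $\hat\omega=\hat\lambda=1$ and $\hat\nu=\hat\Phi$. By Thm. 2(b) and (4), $2\hat\Gamma$ is unbiased for $\psi$ under every law in Definition 1. It is also bounded, so its sample mean is uniformly consistent.

**Necessity.** Let $(a,b)$ be doubly robust. Write $L_a(\pi),L_b(\pi)$ for the level sets through $\pi$. Put $U_a=\ker\nabla a_\pi$ and $U_b=\ker\nabla b_\pi$. Surjectivity gives $E=U_a+U_b$. Our aim is to show that $r$ is affine.

*Step 1: $\Phi$ agrees with its tangent on both level sets.* We claim that
$$
\Phi(\pi^\dagger)-\Phi(\pi)=\nabla\Phi_\pi(\pi^\dagger-\pi)\qquad\text{for all }\pi^\dagger\in L_a(\pi)\cup L_b(\pi). \tag{17}
$$
Take $\pi^\dagger\in L_a(\pi)$; the other case is symmetric. The map
$$
(\pi_1,\pi_2)\mapsto\big(a(\pi_1),\,b(\pi_2),\,\pi_2-\pi_1\big)
$$
has surjective derivative at $(\pi,\pi)$. For small $\epsilon>0$, Lyusternik–Graves gives $\pi_1\in L_a(\pi)$ and $\pi_2\in L_b(\pi)$, both within $O(\epsilon)$ of $\pi$, with $\pi_2-\pi_1=\epsilon(\pi^\dagger-\pi)$.

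Let $\mu_1$ put masses $\frac12,\frac\epsilon2,\frac{1-\epsilon}2$ on $\pi_1,\pi^\dagger,\pi$. Let $\mu_2$ put masses $\frac12,\frac12$ on $\pi_2,\pi$. These distributions have the same mean. By Lemma 1 and double robustness, they give the same average of $\Phi$. Thus
$$
\epsilon\{\Phi(\pi^\dagger)-\Phi(\pi)\}=\Phi(\pi_2)-\Phi(\pi_1)=\epsilon\,\nabla\Phi_\pi(\pi^\dagger-\pi)+o(\epsilon),
$$
which proves (17).

*Step 2: The Hessian vanishes on each kernel.* Let $L$ be either level set, let $U$ be the corresponding kernel at $\pi$, and let $\bar L$ be the closed linear span of $L-L$. Each $e\in U$ is the velocity of a path $\pi_\epsilon$ in $L$, so $U\subseteq\bar L$.

Apply (17) at $\pi_\epsilon$, with $\pi^\dagger\in L$ fixed, and differentiate at $\epsilon=0$. This gives $\nabla^2\Phi_\pi(e,\pi^\dagger-\pi)=0$. Hence
$$
B(U,\bar L)=0,\qquad\text{and in particular}\qquad B(U_a,U_a)=B(U_b,U_b)=0. \tag{18}
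$$

Steps 3–5 treat the case $r(1)\ne0$. Step 6 treats $r(1)=0$.

*Step 3: An algebra of perturbations.* Let $\mathbb A=C^1[0,t]\times C[0,t]\times\mathbb R$. Give it the commutative, associative product and the linear functional
$$
(h_1,g_1,\sigma_1)(h_2,g_2,\sigma_2)=(h_1h_2,\ h_1g_2+h_2g_1,\ \sigma_1\sigma_2),\qquad\operatorname{tr}(h,g,\sigma)=\int_0^tg\,du+\sigma .
$$
For $\gamma\in C^1(0,1]$, put
$$
[\gamma]=\big(\gamma(H),\ \gamma'(H)F_1',\ \gamma(\Phi)\big).
$$
The product rule gives $[\gamma_1][\gamma_2]=[\gamma_1\gamma_2]$. Define $\langle e_1,e_2\rangle=\operatorname{tr}([\varphi'']e_1e_2)$, and let $\perp$ refer to this form.

Let $\mathbb A_0$ be the ideal of elements with $h(0)=0$. The element $[\varphi'']$ is invertible, and $\operatorname{tr}(e_1e_2)=0$ for all $e_2\in\mathbb A_0$ forces $e_1=0$. Hence $\mathbb A_0^\perp=\{0\}$.

Identify $e=(f,h)\in E$ with $(h,f',\nabla\Phi_\pi e)$. By (13) and (14),
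$$
E=\{e\in\mathbb A_0:\langle[r],e\rangle=0\},\qquad B=\langle\cdot,\cdot\rangle\ \text{on }E .
$$
It follows that $E^\perp=\mathbb R[r]$. Since $r(1)\ne0$, we have $[r]\notin\mathbb A_0$, and so
$$
E^\perp\cap\mathbb A_0=\{0\}. \tag{19}
$$

Next we show that $U_a^\perp\cap E=U_a$. Suppose $e_a+e_b\perp U_a$, with $e_a\in U_a$ and $e_b\in U_b$. By (18), $e_b$ is orthogonal to both kernels, so $e_b=0$ by (19). Likewise $U_b^\perp\cap E=U_b$.

Equation (18) now gives $\bar L=U$. This holds at every point of $L$, so the kernel is the same subspace of $E$ all along $L$. Thus $\nabla^2\Phi_{\pi_\epsilon}(e_1,e_2)=0$ for $e_1,e_2\in U$ and every path $\pi_\epsilon$ in $L$. Differentiating shows that $\nabla^3\Phi_\pi$ vanishes on $U$.

The third derivative of (15) reads
$$
\operatorname{tr}([\varphi''']e_1e_2e_3)+\varphi''(\Phi)\sum_{\text{cyclic}}\sigma_1\nabla^2\Phi_\pi(e_2,e_3)+\varphi'(\Phi)\nabla^3\Phi_\pi(e_1,e_2,e_3)=0 .
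$$
Therefore, for either kernel $U$,
$$
\operatorname{tr}([\varphi''']e_1e_2e_3)=0\qquad\text{for all }e_1,e_2,e_3\in U. \tag{20}
$$

*Step 4: One kernel is invariant under a multiplication.* We claim that at least one of the two kernels, denoted by $U$ from now on, satisfies
$$
U^\perp\cap\mathbb A_0=U. \tag{21}
$$
Suppose both fail. By Step 3, there are $v_a\in U_a^\perp\cap\mathbb A_0$ and $v_b\in U_b^\perp\cap\mathbb A_0$ outside $E$. Scale them so that $\langle[r],v_a\rangle=\langle[r],v_b\rangle=1$. Then $v_a-v_b\in E$, so $v_a-v_b=e_a-e_b$ with $e_a\in U_a$ and $e_b\in U_b$.

The element $v_a-e_a=v_b-e_b$ lies in $\mathbb A_0$ and is orthogonal to both kernels. It is zero by (19). But its pairing with $[r]$ equals $1$, a contradiction. This proves the claim.

Let $\eta=r\varphi'''/\varphi''=1-r'$, and take $e_1,e_2\in U$. By (20), $[\varphi'''/\varphi'']e_1e_2$ lies in $U^\perp\cap\mathbb A_0=U$. Since $U\subseteq E$, this element is orthogonal to $[r]$. Equivalently, $\langle[\eta]e_1,e_2\rangle=0$. As $e_2$ was arbitrary, a second use of (21) gives
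$$
[\eta]\,U\subseteq U. \tag{22}
$$
Moreover, $U$ contains an element with $\sigma\ne0$. Otherwise $(0,0,1)$ would lie in $U^\perp\cap\mathbb A_0=U$, and it is itself such an element.

*Step 5: $\eta$ is constant.* Suppose it is not. Then $\eta$ takes uncountably many values, and only countably many of its level sets have positive Lebesgue measure. Choose $s_1\in(0,1)$ whose level set is null. Choose $s_0\in(0,s_1)$ outside that level set.

Apply Steps 3 and 4 at the test law (16), and take $e=(h,f',\sigma)\in U$ with $\sigma\ne0$. For any polynomial $\gamma$, equations (22) and (18) give $\langle[\gamma\circ\eta]e,e\rangle=0$. With $m=\varphi''\cdot(\gamma\circ\eta)$, this says
$$
m(s_1)\sigma^2+\int_0^t\big\{2m(H)hf'+m'(H)F_1'h^2\big\}\,du=0 .
$$
Since $F_1'=-\kappa H'$ and $h(0)=0$, integration by parts gives
$$
m(s_1)\sigma^2-\kappa\,m(s_0)h(t)^2+2\int_0^tm(H)\,h\,(f'+\kappa h')\,du=0 .
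$$
No derivative of $\gamma$ remains. By uniform approximation, the identity holds for all continuous $\gamma$.

Let $\gamma$ converge boundedly and pointwise to the indicator of $\{\eta(s_1)\}$. The second term tends to zero by the choice of $s_0$. The integral tends to zero because $H$ is linear and the level set is null. We obtain $\varphi''(s_1)\sigma^2=0$, a contradiction. Thus $\eta$ is constant and $r$ is affine.

*Step 6: The case $r(1)=0$.* Now the direction $e_1$ defined by $h_1=r(H)$ and $f_1'=r'(H)F_1'$ belongs to $E$. Using $(r\varphi'')'=\varphi''$ in (14), and then (13), we find for every $e_2\in E$ that
$$
B(e_1,e_2)=\varphi''(\Phi)\,\sigma_2\,\{\sigma_1-r(\Phi)\}.
$$
Since $\Phi$ is a function of $a$, we have $\sigma_2=0$ for $e_2\in U_a$. Hence $B(e_1,U_a)=0$.

Write $e_1=e_a+e_b$ with $e_a\in U_a$ and $e_b\in U_b$. By (18),
$$
B(e_1,e_1)=2B(e_b,e_a)=2B(e_1,e_a)=0 .
$$
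So $\sigma_1\in\{0,r(\Phi)\}$.

Let $\chi=r\varphi'$. This function is positive on $(0,1)$, vanishes at $1$, and satisfies $\chi'=(1+r')\varphi'$. At the test law (16), equation (13) gives
$$
\varphi'(s_1)\sigma_1=-\int_0^t\chi'(H)\,dF_1=\kappa\chi(s_0)>0 .
$$
Thus $\sigma_1=r(s_1)$, which means $\chi(s_1)/\varphi(s_1)=\chi(s_0)/\varphi(s_0)$. Since $s_0<s_1$ were arbitrary, $\chi$ is a multiple of $\varphi$. Then $1+r'=\chi'/\varphi'$ is constant, and $r$ is again affine.

*Step 7: Identifying the generator.* Write $r(s)=-(r_0+r_1s)$, where $r_0\ge0$ because $r<0$ on $(0,1)$. If $r_0>0$, then $(\log|\varphi'|)'=1/r$ is bounded near $0$. So $\varphi$ is bounded, contrary to strictness.

Hence $r_0=0$, $r_1>0$, and $\varphi'$ is a multiple of $s^{-1/r_1}$. This is the Clayton generator with $\theta=1/r_1-1$. Strictness forces $\theta\ge0$, which proves part (a).

**Part (b).** By part (a), the copula is Clayton with $\theta\ge0$. Take a nonzero $h\in C^1[0,t]$ with $h(0)=0$. By (1), the laws with all-cause survival $H+\epsilon h$ and event density $F_1'(1+\epsilon h/H)^{1+\theta}$ all have the same curve $S$. Their velocity $e$ therefore lies in $U_a$. It has $f'=(1+\theta)F_1'h/H$ and $\sigma=0$. Equations (14) and (18) give
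$$
0=B(e,e)=\theta(1+\theta)\int_0^tH^{-3-\theta}h^2\,dF_1 .
$$
Hence $\theta=0$. ∎

### C.3 Proof of Proposition 3

Let $U_Q=\ker\nabla Q_\pi$ and $U_K=\ker\nabla K_\pi$. The right inverse constructed in C.2 is valid for all $\theta>-1$, so $E=U_Q+U_K$.

For fixed $Q$ or $K$, equation (6) or (7) is affine in $(F_1,H)$. By Prop. 2, each level set is therefore the intersection of $\mathcal P$ with a closed affine subspace. By Lyusternik–Graves, its direction space is the corresponding kernel. Thus $Q$ is constant on $\pi+U_Q$, and $K$ is constant on $\pi+U_K$, within $\mathcal P$.

Since $\Phi=Q(0)=H(t)/K(t)$, the functional $\Phi$ is affine on both sets. Equation (19) uses only $r(1)\ne0$, and it shows that $B\neq0$. Hence there are $e_1\in U_K$ and $e_2\in U_Q$ with $\zeta=\nabla^2\Phi_\pi(e_1,e_2)\ne0$.

Put $\pi_\pm=\pi\pm(\epsilon_1e_1+\epsilon_2e_2)$. The map $Q$ is locally Lipschitz and $Q(\pi\pm\epsilon_2e_2)=Q(\pi)$. Therefore $\|Q(\pi_\pm)-Q(\pi)\|_{C^1}=O(\epsilon_1)$. In the same way, $\|K(\pi_\pm)-K(\pi)\|_{C^1}=O(\epsilon_2)$.

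Integrating the mixed second derivative over a rectangle gives, as $\epsilon_1,\epsilon_2\to0$,
$$
\Phi(\pi_\pm)-\Phi(\pi\pm\epsilon_1e_1)-\Phi(\pi\pm\epsilon_2e_2)+\Phi(\pi)=\epsilon_1\epsilon_2\{\zeta+o(1)\}.
$$
Average over the two signs. Since $\Phi$ is affine along each axis,
$$
\tfrac12\{\Phi(\pi_+)+\Phi(\pi_-)\}-\Phi(\pi)=\epsilon_1\epsilon_2\{\zeta+o(1)\}.
$$
Take $\epsilon_1,\epsilon_2$ to be small fixed multiples of $\epsilon_Q,\epsilon_K$. The claim follows from Lemma 1, applied to the uniform distribution on $\{\pi_+,\pi_-\}$ and the point mass at $\pi$. ∎
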